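# The Price of Data Heterogeneity in Decentralized Minimax Optimization with Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking with local updates solves decentralized nonconvex-strongly-concave (NC-SC) minimax problems without any bound on data heterogeneity. We ask how much communication the best algorithm needs, and how much such a bound could save. Let the client gradients deviate from their mean by at most $\zeta_x$ in the primal variable and $\zeta_y$ in the dual variable. We prove a lower bound for all randomized algorithms with any number of local steps, and match it on paths, rings and complete graphs without logarithmic loss. The complexity changes form at $\zeta_y\asymp\varepsilon/\kappa$, $\varepsilon/\sqrt\kappa$ and $\varepsilon$. On a path with mixing parameter $p$, dual heterogeneity as small as the target accuracy $\varepsilon$ forces $\Omega(\sqrt\kappa/(\sqrt p\,\varepsilon^2))$ rounds, the leading cost of arbitrary heterogeneity. Primal heterogeneity, however large, never costs a factor of the condition number $\kappa$.

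## 1 Introduction

Consider $n\ge2$ clients on a connected graph who want to solve

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)\equiv\frac1n\sum_{i=1}^nf_i(x,y).\tag{1}$$

Client $i$ holds $f_i$, which is $L$-smooth and $\mu$-strongly concave in $y$. Write $\kappa=L/\mu$ and $\Phi(x)=\max_yf(x,y)$, and let $\Delta$ bound the initial gap of $\Phi$. The goal is a point with $\|\nabla\Phi\|\le\varepsilon$.

Li [Li24] proposed `K-GT-Minimax` for this problem, with a stated guarantee of $O(\kappa^3/(p^2\varepsilon^2))$ communication rounds for a $(1-p)$-mixing matrix. A central feature is that no heterogeneity bound is needed. Earlier federated analyses, such as [SPJV22], assume bounded differences between client gradients. So the guarantee might be improved in two ways: by a better algorithm, or by exploiting such a bound. We determine the limit of both.

**Related Work.** On one machine, NC-SC problems need $\Omega(\sqrt\kappa L\Delta/\varepsilon^2)$ gradient queries [ZYG+21, LTZJ21], which is attained up to logarithms [LJJ20]. Wu et al. [WZZ+26] extend this bound to randomized algorithms. They also prove an initialization cost of $\sqrt\kappa\log_+(G_0/(\varepsilon\sqrt\kappa))$ when $\|\nabla_yf(0,0)\|\le G_0$. Their stochastic lower bounds use gradient perturbations of sizes $\varepsilon/\sqrt\kappa$ and $\varepsilon/\kappa$, two scales that reappear here. Peng, Tang and Jia [PTJ26] treat finite sums with proximal oracles, using dual paths whose edges belong to different components. These two papers contain the constructions closest to ours. Both count oracle calls, and neither constrains the differences between clients.

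For minimization, round lower bounds go back to [AS15, SBB+17], and heterogeneity-dependent convex bounds appear in [WPS20]. In the nonconvex case, Patel et al. [PWW+22] prove that zero-respecting algorithms need $\Omega(\min\{\zeta^2,L\Delta\}/\varepsilon^2)$ rounds under heterogeneity $\zeta$. At $\zeta\asymp\varepsilon$ this is only a constant.

We borrow several devices. The lower bound uses alternating ownership of links [AS15], dual paths [LTZJ21, ZYG+21], random directions hidden by flat regions [WS16, CDHS20], and smoothed progress indicators [ACD+23]. The algorithm combines a proximal outer loop [LJJ20], progressive hedging [RW91], increasing penalties in the spirit of [CP11], and the gradient correction of [SSZ14]. Its linear phase is a form of the Douglas–Rachford rate in [Gis17].

**Our Contribution.** Theorem 1 gives the round complexity as a function of $(\kappa,\Delta,\varepsilon,\zeta_x,\zeta_y)$. Table 1 lists its regimes. They include one where communication is necessary but independent of $\Delta$, and one with an $\varepsilon^{-3}$ rate.

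The main difficulty in the lower bound is to keep the clients close *at every point*, independently of the length of the chain, while each stays strongly concave. The main difficulty in the upper bound is to prevent large $\zeta_x$ from interacting with $\kappa$.

Two special cases improve the bounds quoted above. For minimization with $\zeta\ge C\varepsilon$, we obtain $\Omega(L\Delta/\varepsilon^2)$ rounds for all randomized algorithms. Since two clients can simulate one query per round, we also raise the single-machine initialization cost to $\Omega(\sqrt\kappa\log(1+\sqrt\kappa G_0/\varepsilon))$ for $G_0\ge C\varepsilon/\kappa$.

**Notations.** Norms are Euclidean or operator norms, and $z=(x,y)$. Superscripts $x$ and $y$ select the two parts of a vector. For a tuple $\lambda=(\lambda_i)$ indexed by clients, $\|\lambda\|^2=\frac1n\sum_i\|\lambda_i\|^2$. The letter $C$, and the symbols $O$, $\Omega$, $\Theta$ and $\asymp$, involve only universal constants.

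## 2 Settings and Main Results

**Assumption 1 (Smoothness and Strong Concavity).** Each $f_i$ is $C^2$, $L$-smooth, and $\mu$-strongly concave in $y$.

**Assumption 2 (Bounded Heterogeneity).** For all $i$ and $z$,
$$\|\nabla_xf_i(z)-\nabla_xf(z)\|\le\zeta_x,\qquad\|\nabla_yf_i(z)-\nabla_yf(z)\|\le\zeta_y.$$

**Assumption 3 (Initialization).** $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla_yf(0,0)\|\le\zeta_y$.

The last condition is a choice of origin, which any client can meet by maximizing its own $f_i(0,\cdot)$.

An algorithm has $T$ communication rounds, which separate $T+1$ local phases. In a local phase, each client makes up to $K$ adaptive queries to an unbiased oracle for its gradient, with variance at most $\sigma^2$. In a round, neighbors exchange arbitrary messages. Shared randomness is allowed, and the output may depend on all final states. This covers `K-GT-Minimax`, once its initial average has been computed.

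Let $T^*$ be the least $T$ for which some algorithm achieves $\|\nabla\Phi(\hat x)\|\le\varepsilon$ with probability at least $1/2$ on every instance. Here $K$ may depend on all parameters except the dimension.

Let $D$ be the diameter of the graph. Let $D_0\ge1$ be the largest distance between two sets $\mathcal A,\mathcal B$ of at least $n/4$ clients each. Define

$$a=\frac{\zeta_x}{\varepsilon},\qquad s=\frac{\sqrt\kappa\,\zeta_y}{\varepsilon},\qquad S=\frac{L\Delta}{\varepsilon^2},$$

and, for a threshold $\vartheta>0$,

$$\mathcal R_\vartheta=\mathbf 1\{\sqrt\kappa s\ge\vartheta\}\,\sqrt\kappa\log(1+s)+\mathbf 1\{\max(a,s)\ge\vartheta\}\,\big(1+\min(s,\sqrt\kappa)\big)S.$$

**Theorem 1 (Round Complexity).** *There is a universal constant $C$ such that, under Assumptions 1–3 with $\kappa,S\ge C$, for every connected graph and every $\sigma\ge0$,*

$$\frac{D_0}{C}\,\mathcal R_C\ \le\ T^*\ \le\ CD\,\mathcal R_{1/400}.$$

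*The lower bound holds even with exact values and gradients. The upper bound holds for all $\kappa,S\ge1$ and any prescribed success probability below one. It uses $O(1)$ vectors per message, and client 1 produces the output.*

| Dual heterogeneity | $\zeta_x\ll\varepsilon$ | $\zeta_x\gg\varepsilon$ |
|---|---|---|
| $\zeta_y\ll\varepsilon/\kappa$ | $0$ | $L\Delta/\varepsilon^2$ |
| $\varepsilon/\kappa\ll\zeta_y\ll\varepsilon/\sqrt\kappa$ | $\kappa\zeta_y/\varepsilon$ | $L\Delta/\varepsilon^2+\kappa\zeta_y/\varepsilon$ |
| $\varepsilon/\sqrt\kappa\ll\zeta_y\le\varepsilon$ | $\sqrt\kappa\,\zeta_yL\Delta/\varepsilon^3+\sqrt\kappa\log s$ | same |
| $\zeta_y\ge\varepsilon$ | $\sqrt\kappa L\Delta/\varepsilon^2+\sqrt\kappa\log s$ | same |

**Table 1.** The order of $T^*/D$ when $D_0\asymp D$. The signs $\ll$ and $\gg$ mean separation by a sufficiently large universal constant.

On a path, $D_0\ge D/2$, and the mixing matrix $I-\frac14\mathrm{Laplacian}$ has $1-p=\cos^4(\pi/2n)$. Hence $D_0\asymp D\asymp p^{-1/2}$. On every graph, $D\le1+\log(2n)/\sqrt p$ by Proposition 2. Thus the factor $\kappa^3/p^2$ of [Li24] can be reduced to $\sqrt\kappa D$. On paths this is $\sqrt{\kappa/p}$, and it cannot be reduced further even if $\zeta_x=0$ and $\zeta_y=\varepsilon$. Remark 1 shows that attaining it needs no heterogeneity bound.

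The theorem also corrects one feature of the bound in [Li24], where the initial dual error enters the round count divided by $K$. This cannot hold as stated. The first term of $\mathcal R_C$ is unbounded in $\zeta_y$ for every $K$, while the initial dual error is at most $\zeta_y/\mu$ regardless of $K$.

We state the algorithm in normalized units. Measure $x$, $y$ and $f$ in units of $\varepsilon/L$, $\varepsilon/\sqrt{L\mu}$ and $\varepsilon^2/L$. The heterogeneity bounds become $(a,s)$, the gap becomes $S$, the target becomes $\|\nabla\Phi\|\le1$, and

$$\|\nabla^2_{xx}f_i\|\le1,\qquad\|\nabla^2_{xy}f_i\|\le\sqrt\kappa,\qquad-\kappa I\preceq\nabla^2_{yy}f_i\preceq-I.\tag{2}$$

For a center $o\in\mathbb R^{d_x}$, put $g_i=f_i+\|x-o\|^2$ and $G_i=(\nabla_xg_i,-\nabla_yg_i)$. Let $g$ and $G$ be their means. The difference $H_i=G_i-G$ does not depend on $o$.

---

**Algorithm 1.** Set $\eta=1/100$, $\vartheta=\eta/4$ and $\bar\beta=3\sqrt\kappa$. The state is $(w,\lambda)$, with $\sum_i\lambda_i=0$.

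*Subroutines.*

- **Step**$(\beta)$: client $i$ solves $G_i(z_i)-\lambda_i+\beta(z_i-w)=0$. Then $w^+=\frac1n\sum_iz_i$ and $\lambda_i^+=\lambda_i-\beta(z_i-w^+)$.
- **Ramp**$(w,\beta)$: set $\lambda_i=H_i(w)$. Take one Step with each penalty $1,\frac43,\frac53,\dots$ that is smaller than $\beta$.
- **Contract**$(\rho)$: take $\lceil4\bar\beta\log\rho\rceil$ Steps with penalty $\bar\beta$.
- **Polish**$(\beta)$: take $\lceil12\beta\rceil$ Steps with penalty $\beta$. Return the average of the resulting $(w^+)^x$.

*Search.* Set $o_0=0$, $w_{-1}=0$ and $d_0=s+\sqrt{2S}$. For $k=0,1,\dots$, compute $w_k$ with center $o_k$ as follows.

- (i) If $\max(a,s)<\vartheta$, client 1 solves $G_1(w_k)=0$ alone.
- (ii) Otherwise, if $s\le\sqrt\kappa$, call Ramp$(w_{k-1},8(d_k+s)/\eta)$.
- (iii) Otherwise, for $k=0$ call Ramp$(0,\bar\beta)$ and Contract$(8(d_0+s)/\eta)$. For $k\ge1$ keep the state and call Contract$(2d_k/\eta)$.

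Set $o_{k+1}=w_k^x$, $r_k=\|o_{k+1}-o_k\|$ and $d_{k+1}=\eta+3r_k$. If $r_k\le4\eta$, stop with $o=o_k$ and $w=w_k$.

*Refinement.*

1. If $s\ge\vartheta$, call Ramp$(w,\bar\beta)$ and Contract$(4(\eta+s)/\eta)$, and output Polish$(\bar\beta)$.
2. Otherwise form $z_0=(x_0,y_0)$. In case (i), take $z_0=w$. In case (ii), client 1 solves $G_1(z_0)=(H_1^x(w),0)$. If $\sqrt\kappa s<\vartheta$, output $x_0$.
3. Otherwise move the center to $x_0+\frac12\nabla_xf(z_0)$. With $\beta=14\sqrt\kappa s/\eta$, call Ramp$(z_0,\beta)$ and output Polish$(\beta)$.

---

Each exact average takes at most $2D$ rounds along a breadth-first tree.

## 3 Proof of Main Theorem

We first fix the objects used in the proof.

- A *split instance* consists of functions $f^0,h^{\mathcal A},h^{\mathcal B}$. Clients in $\mathcal A$ hold $f^0+\frac n{|\mathcal A|}h^{\mathcal A}$, clients in $\mathcal B$ hold $f^0+\frac n{|\mathcal B|}h^{\mathcal B}$, and all others hold $f^0$. The weights are at most 4, and $f=f^0+h^{\mathcal A}+h^{\mathcal B}$.

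- The *hidden blocks* are an ordered list $z_{[1]},\dots,z_{[J]}\in\mathbb R^d$ of blocks of $z$. Block $j$ carries a unit vector $\theta_j$. It is *quiet* at $z$ if $|\langle\theta_j,z_{[j]}\rangle|\le\delta\|z_{[j]}\|$.

- A *hard family with profile $(k,a',s',S')$ and $Q$ cuts* gives a smooth split instance for every $d$ and $\theta$. It satisfies the following, for a universal $M\ge1$ and some $\delta>0$ independent of $d$ and $\theta$.

  **(H1)** We have $\|\nabla^2_{xx}f_i\|\le M$, $\|\nabla^2_{xy}f_i\|\le M\sqrt k$ and $-MkI\preceq\nabla^2_{yy}f_i\preceq-\frac12I$. Assumptions 2 and 3 hold with $(\zeta_x,\zeta_y,\Delta)=M(a',s',S')$.

  **(H2)** There are cuts $0\le j_1<\dots<j_Q<J$, owned alternately by $\mathcal A$ and $\mathcal B$. Suppose client $i$ does not own cut $\ell$, and all blocks after $j_\ell$ are quiet at $z$. Then replacing all $\theta_j$ with $j>j_\ell$ by zero leaves $f_i$ unchanged near $z$.

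  **(H3)** If the last block $x'$ of $x$ satisfies $|\langle\theta_J,x'\rangle|\le\delta\|x'\|$, then $\|\nabla\Phi(x)\|\ge1/M$.

- For the upper bound, let $z^*=z^*(o)=(x^*,y^*)$ be the saddle point of $g$, and let $\lambda_i^*=H_i(z^*)=G_i(z^*)$. The *potential* is
$$V_\beta=\beta^2\|w-z^*\|^2+\|\lambda-\lambda^*\|^2.$$
We also write $P(x)=\max_yg(x,y)=\Phi(x)+\|x-o\|^2$.

Each cut after the first costs a trip across the network.

**Lemma 1.** *Let $c_*=1/(8M^4)$. If a hard family with $Q$ cuts has profile at most $c_*(\kappa,a,s,S)$ coordinatewise, then $T^*\ge(Q-1)D_0$.*

The next two lemmas supply the families. The first makes it costly to reach the neighborhood of a stationary point.

**Lemma 2.** *For every integer $U\ge1$ and every even $N\ge2$, there are hard families with (I) profile $(1,1,0,U)$ and $U$ cuts, and (II) profile $(N^2,0,N,U)$ and $NU$ cuts.*

The second makes the final refinement costly.

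**Lemma 3.** *For even $m\ge N\ge2$ and $k\ge N^2$, there is a hard family with profile $(k,0,Ne^{2m/N}/\sqrt k,1)$ and $m$ cuts.*

The remaining lemmas are in normalized units. Part (b) below is the reason that the size of $a$ does not matter.

**Lemma 4.** *For all $z,z'$ and all centers $o,o'$:*

*(a) $\langle G_i(z)-G_i(z'),z-z'\rangle\ge\max\{\|z-z'\|^2,\ \|G_i(z)-G_i(z')\|^2/\bar\beta^2\}$.*

*(b) $\|H_i(z)-H_i(z')\|\le3\|z-z'\|+4s$.*

*(c) Moving the center from $o$ to $o'$ moves $z^*$ by at most $2\|o-o'\|$, and changes $V_{\bar\beta}^{1/2}$ by at most $3\bar\beta\|o-o'\|$.*

*(d) If $y$ maximizes $f(x,\cdot)$, then $\|(x,y)-z^*\|^2\le2(P(x)-\min P)$.*

**Lemma 5.** *If $\|w-z^*\|\le r$ and $\beta\ge1$, then Ramp$(w,\beta)$ ends with $V_\beta^{1/2}\le4(r+s)$. For $\rho\ge1$, Contract$(\rho)$ divides $V_{\bar\beta}^{1/2}$ by at least $\rho$.*

**Lemma 6.** *For $\beta\ge3$, the output $\hat x$ of Polish$(\beta)$, started with potential $V_\beta$, satisfies*
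$$\|\nabla P(\hat x)\|^2\le2\kappa(V_\beta+32s^2)/\beta^2.$$
*If $\beta=\bar\beta$, the term $32s^2$ can be omitted.*

**Proof of Theorem 1.** *Lower bound.* Write $(\kappa',a',s',S')=c_*(\kappa,a,s,S)$ and $U=\lfloor S'\rfloor$. Take $C$ large enough that $U$ and each $N$ below are at least 2. We apply Lemma 1 in three ways.

If $a\ge C$, family (I) gives $T^*=\Omega(D_0S)$. If $s\ge C$, use family (II), with $N$ the largest even integer at most $\min(s',\sqrt{\kappa'})$. This gives $T^*=\Omega(D_0\min(s,\sqrt\kappa)S)$. Together these give the second term of $\mathcal R_C$.

If $\sqrt\kappa s\ge C$, use Lemma 3 with $k=\kappa'$.

- For $s'\le e^2$, let $m=N$ be the largest even integer at most $e^{-2}\sqrt{\kappa'}s'$.
- For $s'>e^2$, let $N$ be the largest even integer at most $\sqrt{\kappa'}$, and let $m=N\lfloor\frac12\log s'\rfloor$.

In both cases $N^2\le k$, $Ne^{2m/N}/\sqrt k\le s'$ and $m=\Omega(\sqrt\kappa\log(1+s))$. This gives the first term. The larger of the two terms is at least half their sum.

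*Upper bound: search.* Assume for now that local computations are exact. We show that each iteration achieves $\|w_k-z^*(o_k)\|\le\eta/2$, given only accuracy $\eta$ at the previous one. Lemma 8 uses this slack.

In case (i), Lemma 4(a) bounds the error by $\|H_1(z^*)\|\le a+s\le\eta/2$.

In case (ii), we have $\|w_{k-1}-z^*(o_k)\|\le d_k$. For $k=0$ this follows from Assumption 3 and Lemma 4(d), and for $k\ge1$ from Lemma 4(c). Lemma 5 gives the claim.

In case (iii), measure accuracy by $V_{\bar\beta}^{1/2}/\bar\beta$, which bounds $\|w-z^*\|$. For $k=0$, Lemma 5 gives accuracy $\eta/2$. For $k\ge1$, the accuracy is at most $d_k$ after the center moves, and Contract restores $\eta/2$.

Let $\Phi_\circ(o)=\min_x\{\Phi(x)+\|x-o\|^2\}$. If $r_k>4\eta$, testing this minimum at $x^*(o_k)$ gives

$$\Phi_\circ(o_{k+1})\le\Phi_\circ(o_k)-(r_k-\eta)^2+\eta^2\le\Phi_\circ(o_k)-r_k^2/2.$$

So over the iterations that do not stop, $\sum r_k^2\le2S$, and hence $\sum(1+r_k)=O(S)$. The number of averages is therefore zero in case (i), $O((1+s)S)$ in case (ii), and $O(\sqrt\kappa S+\sqrt\kappa\log(1+s))$ in case (iii). At termination,

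$$\|w-z^*\|\le\eta,\qquad\|x^*-o\|\le5\eta.$$

*Upper bound: refinement.* Since $P$ is 1-strongly convex and $\nabla\Phi(x)=\nabla P(x)-2(x-o)$,

$$\|\nabla\Phi(x)\|\le3\|\nabla P(x)\|+2\|x^*-o\|.\tag{3}$$

If $s\ge\vartheta$, Lemma 5 gives $V_{\bar\beta}\le\eta^2$ before Polish. Lemma 6 and (3) then give $\|\nabla\Phi(\hat x)\|\le13\eta$. This takes $O(\sqrt\kappa\log(1+s))$ averages.

If $s<\vartheta$, we claim that

$$\|\nabla_xf(z_0)\|\le40\eta,\qquad\|\nabla_yf(z_0)\|\le s.\tag{4}$$

The second bound holds because $\nabla_yf_1(z_0)=0$. In case (i), the first follows from $\|\nabla_xf_1(z_0)\|=2r_k\le8\eta$. In case (ii), Lemma 4(a,b) gives $\|z_0-z^*\|\le3\eta+5s\le5\eta$. Hence $\|z_0-w\|\le6\eta$ and $\|x_0-o\|\le10\eta$. Since
$$\nabla_xf(z_0)=H_1^x(w)-H_1^x(z_0)-2(x_0-o),$$
its norm is at most $18\eta+4s+20\eta\le40\eta$.

If $\sqrt\kappa s<\vartheta$, then (2) and (4) give $\|\nabla\Phi(x_0)\|\le40\eta+\sqrt\kappa s\le41\eta$. In case (i), no communication has occurred.

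Otherwise, the new center makes $G^x(z_0)=0$. For that center, $\|z_0-z^*\|\le s$ and $\|x^*-o\|\le s+20\eta$. Ramp gives $V_\beta\le64s^2$, and $\beta\ge3$. Lemma 6 gives $\|\nabla P(\hat x)\|^2\le192\kappa s^2/\beta^2\le\eta^2$. By (3), $\|\nabla\Phi(\hat x)\|\le44\eta$. This takes $O(\sqrt\kappa s)=O(\sqrt\kappa\log(1+s))$ averages.

In every case, the output has $\|\nabla\Phi\|\le1/2$ after $O(\mathcal R_\vartheta)$ averages. Lemma 8 replaces the exact local computations by finitely many stochastic gradient steps. ∎

**Remark 1.** Case (iii) and refinement step 1 use $s$ only to bound the potential at the start of two Ramps. Suppose that Assumption 2 and the dual condition in Assumption 3 are replaced by $\|\nabla f_i(0,0)\|\le G_0$. Lemma 4(a) still gives $\|H(w)-H(z^*)\|\le9\kappa\|w-z^*\|$. With the two subsequent calls to Contract lengthened accordingly, the algorithm uses $O(D\sqrt\kappa\,[S+\log(2\kappa+\kappa G_0/\varepsilon)])$ rounds.

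## 4 Conclusion

A heterogeneity bound reduces the leading communication cost of NC-SC problems only when the dual heterogeneity is below the target accuracy. Below that level, Theorem 1 gives the saving. The thresholds are located up to constant factors, and the network dependence is tight when $D_0\asymp D$. We have not optimized $K$. The lower bound also applies under the weaker mean-square form of Assumption 2 used in [SPJV22], but our upper bound uses the uniform form.

## A Deferred Auxiliary Proofs

### A.1 Proof of Lemma 1

*Scaling.* Replace $f_i$ by $8M^3f_i\big(x/(4M^2),\,y/(2M^{3/2})\big)$. Its Hessian blocks now have norms at most $1/2$, $\sqrt\kappa/2$ and $\kappa/2$, and it is 1-strongly concave. Undoing the normalization of Section 2 therefore gives Assumption 1.

The scaling multiplies primal gradients by $2M$, dual gradients by $4M^{3/2}$, and values by $8M^3$. So Assumptions 2 and 3 hold, and the bound in (H3) becomes $2\varepsilon$. It remains to show, in the family's own coordinates, that an algorithm with $T<(Q-1)D_0$ usually outputs a point covered by (H3).

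*Levels.* Let $O_\ell$ be the group that owns cut $\ell$. For client $i$ and phase $0\le t\le T$, define

$$\ell(i,t)=\min\{\ell\ge1:\ t-\operatorname{dist}(i,O_\ell)<(\ell-1)D_0\}\le Q.$$

If $i'$ equals or neighbors $i$, then $\ell(i',t-1)\le\ell(i,t)$. Also, $i$ does not own cut $\ell=\ell(i,t)$. If it did, then $t<(\ell-1)D_0$, so $\ell\ge2$. Since $\operatorname{dist}(i,O_{\ell-1})\ge D_0$, the index $\ell-1$ would qualify too.

*Simulation.* Draw the $\theta_j$ independently and uniformly from the unit sphere. In a simulated run, answer client $i$ in phase $t$ with all $\theta_j$, $j>j_{\ell(i,t)}$, set to zero. By induction, its queries in that phase are independent of those vectors. The simulated output is independent of $\theta_J$.

For any $u$ independent of $\theta_j$, Chebyshev's inequality gives
$$\Pr(|\langle\theta_j,u\rangle|>\delta\|u\|)\le1/(d\delta^2).$$
Take $d\ge4(nK(T+1)J+1)/\delta^2$. With probability at least $3/4$, every zeroed block is quiet at the corresponding query, and the output satisfies the hypothesis of (H3). On this event, (H2) shows inductively that the real and simulated runs coincide. Hence, for some fixed $\theta$, the success probability is at most $1/4$. ∎

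### A.2 Proof of Lemma 2

Fix a smooth function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$, and $\Gamma'>0$ on $(0,1)$. Put $\chi(r)=1-\Gamma(r-1)$.

We first build dual paths whose total gradient is bounded independently of their number. Let $m\ge N\ge2$ be even. Let $y$ have blocks $y_{t,j}\in\mathbb R^d$, for $1\le t\le U$ and $0\le j\le m$. Set

$$v_{t,j}=\begin{cases}\langle\theta_{t,j},y_{t,j}\rangle,&j\in\{0,m\},\\ \sqrt N\,\langle\theta_{t,j},y_{t,j}\rangle,&0<j<m,\end{cases}\qquad\tau=\frac{e^{-2m/N}}{40},\qquad\delta_0=\frac{\tau}{3m}.$$

Convolve $(|r|-2\delta_0)_+$ with a fixed even mollifier, rescaled to $[-\delta_0,\delta_0]$. Call the result $\omega$, and put $\phi=\omega^2/2$. Then $\omega$ is nonnegative, even, convex and 1-Lipschitz. It vanishes on $[-\delta_0,\delta_0]$, equals $|r|-2\delta_0$ for $|r|\ge3\delta_0$, and has $\omega''\le C/\delta_0$. Consequently

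$$0\le\phi''\le C,\qquad(\phi')^2\le2\phi,\qquad|r|\le|\phi'(r)|+3\delta_0.\tag{5}$$

Link $(t,j)$ joins $y_{t,j-1}$ to $y_{t,j}$. It belongs to $\mathcal A$ for odd $j$ and to $\mathcal B$ for even $j$. For $O\in\{\mathcal A,\mathcal B\}$ and a radius $R$, define

$$E^O=N\sum_{(t,j)\text{ owned by }O}\phi(v_{t,j-1}-v_{t,j}),\qquad\psi^O=\sqrt{1+2E^O}-1,\qquad h^O=-\chi(\|y\|/R)\,\psi^O.\tag{6}$$

**Lemma 7.** *There is a universal $C_1\ge2$ such that the following hold for $R\ge C_1N$.*

*(a) $\psi^O$ is convex, $\|\nabla h^O\|\le CN$, and $-CN^2I\preceq\nabla^2h^O\preceq I/32$.*

*(b) If $\delta\le\delta_0/(5R\sqrt N)$, deleting links whose two blocks are quiet at $y$ does not change $h^O$ near $y$.*

*(c) Suppose that $\psi^{\mathcal A}(y),\psi^{\mathcal B}(y)\le1$, and that $y$ is a stationary point of*
$$\tfrac18\sin v_{t,0}+qv_{t,m}-\tfrac12\|y\|^2-\psi^{\mathcal A}-\psi^{\mathcal B}$$
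*for some $t$ and some $q\in\mathbb R$. Then $|v_{t,m}|+|q|\ge\tau$.*

*Proof.* (a) The function $1+\psi^O$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. The linear map from $y$ to the link differences has norm at most $2\sqrt N$. By (5), $\|\nabla E^O\|^2\le8N^2E^O$ and $\nabla^2E^O\preceq CN^2I$. Therefore
$$\|\nabla\psi^O\|\le2N,\qquad0\le\psi^O\le2N\|y\|,\qquad0\preceq\nabla^2\psi^O\preceq CN^2I.$$
Derivatives of the cutoff add $O(N)$ to the gradient and $O(N/R)$ to the Hessian. Take $C_1$ large.

(b) If $\|y\|>2R$, the cutoff vanishes nearby. Otherwise, each such link has difference at most $4R\sqrt N\delta<\delta_0$.

(c) Drop the index $t$. Put $F_j=N\phi'(v_{j-1}-v_j)/(1+\psi^O)$, where $O$ owns link $j$. Stationarity gives

$$\tfrac18\cos v_0=v_0+F_1,\qquad F_j=F_{j+1}+v_j/N\quad(0<j<m),\qquad F_m=v_m-q.$$

By (5), $|v_{j-1}-v_j|\le2|F_j|/N+3\delta_0$. Let $Z_j=\max(|v_j|,|F_j|)$ for $j\ge1$, and $Z_0=\max(|v_0|,|F_1|)$. Since $N\ge2$, these relations give $Z_{j-1}\le(1+2/N)Z_j+3\delta_0$. Hence
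$$Z_0\le e^{2m/N}(|v_m|+|q|+\tau).$$
The first stationarity equation forces $Z_0\ge1/20=2\tau e^{2m/N}$. ∎

*Proof of Lemma 2.* **Gates.** Let $x$ have blocks $x_1,\dots,x_U\in\mathbb R^d$, with hidden vectors $\theta_t$. Put $\xi_0=4$ and $\xi_t=\chi(\|x_t\|/10)\langle\theta_t,x_t\rangle$. For $1\le t\le U$, define

$$\gamma_t=\Gamma(\xi_{t-1}-3)\Big[1-\Gamma\Big(\sum_{r\ge t}\Gamma(\xi_r-2)^2\Big)\Big].$$

If $\gamma_t\ne0$, then $\xi_{t-1}>3$ and $\xi_r<3$ for all $r\ge t$. So at most one gate is nonzero at any point. Wherever a gate vanishes, all its derivatives vanish too.

Where the inner sum is at most 1, its gradient in $\xi$ has norm at most $C$. Its Hessian is diagonal and bounded. So each gate has gradient and Hessian bounded by $C$, independently of $U$. The same holds in $x$, because $\xi_t$ depends only on $x_t$ and has bounded first and second derivatives.

**The families.** Let $B(r)=1/(1+e^r)$ and $\Pi(r)=\int_0^r\Gamma(u-8)\,du$. For universal constants $\Lambda_1,\Lambda_2$ chosen below, put

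$$\Psi(x)=\sum_{t=1}^U\Big[-\Lambda_1\Gamma\big((\xi_t-1)/4\big)+\Lambda_2\Pi(\|x_t\|)\Big].$$

In family (I), $y$ is a scalar, and

$$f^0=\Psi-\tfrac12y^2,\qquad h^{\mathcal A}=\sum_{t\text{ odd}}\gamma_tB(\xi_t),\qquad h^{\mathcal B}=\sum_{t\text{ even}}\gamma_tB(\xi_t).$$

The hidden blocks are $x_1,\dots,x_U$, and cut $t$ lies just before $x_t$.

In family (II), take $h^{\mathcal A},h^{\mathcal B}$ from (6), with $m=N$ and $R=C_1N$. Then $\tau$ is universal. Define
$$e_t(y)=c_1\,\chi(\|y_{t,N}\|/3)\,\big[1-\chi(4|v_{t,N}|/\tau)\big].$$
Choose a universal $c_1\in(0,1/8]$ so that $\|\nabla e_t\|\le\tau/2$ and $\|\nabla^2e_t\|\le1/8$. Set

$$f^0=\Psi+\sum_{t=1}^U\gamma_t\Big[\tfrac18\sin v_{t,0}+B(\xi_t)e_t(y)\Big]-\tfrac12\|y\|^2.$$

The hidden blocks are ordered $y_{1,0},\dots,y_{1,N},x_1,y_{2,0},\dots,x_U$. The cuts are the $NU$ links. Their owners alternate because $N$ is even.

**(H1).** The Hessian of $\Psi$ is block diagonal and bounded, and at most one gate contributes at any point. So the $xx$ and $xy$ blocks of every client are bounded by $C$.

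In (I), the primal heterogeneity is at most $C$ and the dual heterogeneity is zero. In (II), the primal heterogeneity is zero. Lemma 7(a) bounds the dual heterogeneity by $CN$ and gives
$$-CN^2I\preceq\nabla^2_{yy}f_i\preceq\big(-1+\tfrac18+\tfrac18+\tfrac4{32}\big)I\preceq-\tfrac12I.$$

In both families $0\le\Phi-\Psi\le1$, so the gap is at most $1+\Lambda_1U$. Finally, $\|\nabla_yf(0,0)\|$ is $0$ in (I) and $1/8$ in (II).

**(H2).** Take $\delta\le1/40$. In (II), also require $\delta<\tau/24$ and the condition of Lemma 7(b).

Suppose $x_t,\dots,x_U$ are quiet. Then $|\xi_r|\le1/2$ for $r\ge t$. Nearby, the gates $\gamma_r$ with $r>t$ vanish, while $\Psi$ and the other gates do not depend on $\xi_t,\dots,\xi_U$. In (I), the only remaining dependence is through $\gamma_tB(\xi_t)$, which only the owners of cut $t$ hold.

In (II), consider the cut at link $(t,j)$. The block $y_{t,N}$ is also quiet, so $e_t$ vanishes nearby. All later links can be deleted by Lemma 7(b). The only remaining dependence on later hidden vectors is through link $(t,j)$, which only its owners hold.

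**(H3).** Fix $x$ with $x_U$ quiet, and let $y$ maximize $f(x,\cdot)$. Put $(b_t,b_t')=(0,1)$ in (I), and $(b_t,b'_t)=(\frac18\sin v_{t,0},\,e_t(y))$ in (II). We first show that

$$\gamma_t=1\quad\Longrightarrow\quad b'_t\ge c_1.\tag{7}$$

Only (II) needs an argument. Comparison with $y=0$ gives $\frac12\|y\|^2-h^{\mathcal A}-h^{\mathcal B}\le\frac14$. Thus $\|y\|<1$, the radial cutoffs are inactive, and $\psi^{\mathcal A}+\psi^{\mathcal B}\le\frac14$. If $\gamma_t=1$, Lemma 7(c) applies with $q=B(\xi_t)\,\partial e_t/\partial v_{t,N}$. Since $|q|\le\tau/2$, we get $|v_{t,N}|\ge\tau/2$, so $e_t(y)=c_1$.

Now freeze the numbers $b_t,b_t'$, and put

$$W(\xi)=\sum_t\gamma_t\,\big(b_t+b'_tB(\xi_t)\big)-\Lambda_1\sum_t\Gamma\big((\xi_t-1)/4\big).$$

By Proposition 1,
$$\nabla_{x_t}\Phi=\partial_tW\,\nabla\xi_t+\Lambda_2\Pi'(\|x_t\|)\,x_t/\|x_t\|,$$
where the last term is zero for $\|x_t\|\le8$. The first sum in $W$ has a universally bounded gradient. Choose $\Lambda_1$ so that $\partial_tW\le-1$ whenever $\xi_t\in[2,4]$. Then choose $\Lambda_2\ge1+\sup|\partial_tW|\cdot\sup\|\nabla\xi_t\|$.

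If some $\|x_t\|\ge9$, then $\|\nabla_{x_t}\Phi\|\ge1$ and we are done. Otherwise $\nabla\xi_t=\theta_t$ and $|\xi_t|<9$ for all $t$. We find an index $t$ with $\xi_t\le4$ and $\partial_tW\le-1/C$.

- If some $\xi_t\in(2,4)$, take that $t$.
- Otherwise, let $t-1$ be the last index with $\xi_{t-1}\ge4$. It exists because $\xi_0=4$, and $t\le U$ because $x_U$ is quiet. Then $\gamma_t=1$, and every gate has zero gradient. By (7), $\partial_tW\le c_1B'(\xi_t)\le-1/C$.

If $\|x_t\|\le8$, then $\|\nabla_{x_t}\Phi\|=|\partial_tW|$. If $\|x_t\|>8$, then $\langle\theta_t,x_t/\|x_t\|\rangle\le1/2$. The radial coefficient is nonnegative, so $\|\nabla_{x_t}\Phi\|\ge\frac{\sqrt3}2|\partial_tW|$. ∎

### A.3 Proof of Lemma 3

Use (6) with a single path, and with $R=\max(C_1N,3k)$. Let $y^\circ$ maximize
$$\tfrac18\sin v_0-\tfrac12\|y\|^2-\psi^{\mathcal A}-\psi^{\mathcal B}.$$
Comparison with zero gives $\|y^\circ\|\le1/2$ and $\psi^{\mathcal A}+\psi^{\mathcal B}\le1/8$ there. Each block of $y^\circ$ is parallel to its hidden vector. The number $\tau^\circ=\|y_m^\circ\|$ does not depend on $\theta$ or $d$. By Lemma 7(c), $\tau\le\tau^\circ\le1/2$.

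Set $\alpha=1/(\sqrt k\,\tau^\circ)$. For $x\in\mathbb R^d$, define

$$f^0=\tfrac12\|x\|^2+\sqrt k\,\langle x,y_m\rangle+\tfrac{\alpha^2}8\sin(v_0/\alpha)-\tfrac12\|y\|^2,$$

and use $\alpha^2h^O(y/\alpha)$ as the two group functions. The hidden blocks are $y_0,\dots,y_m$, and the cuts are the $m$ links.

Choose $\delta\le1/(8(1+2k))$ satisfying the condition of Lemma 7(b). The only hidden vector in $f^0$ is $\theta_0$, and quietness is invariant under scaling. So (H2) holds.

Lemma 7(a) gives the Hessian bounds in (H1). It also bounds the dual heterogeneity by $CN\alpha=O(Ne^{2m/N}/\sqrt k)$. The primal heterogeneity is zero, and $\|\nabla_yf(0,0)\|=\alpha/8$. The function $\Phi-\frac12\|x\|^2$ is a supremum of affine functions, so $\Phi$ is 1-strongly convex. Also $\nabla\Phi(0)=\sqrt k\,\alpha y_m^\circ=\pm\theta_m$. Hence the gap is at most $1/2$, and (H1) holds.

For (H3), first remove the cutoff. The maximizer is then $2\sqrt k$-Lipschitz in $x$. For $\|x\|\le2$, its norm is at most $\alpha/2+4\sqrt k\le\alpha(1/2+2k)<\alpha R$. By strong concavity, it is also the maximizer with the cutoff.

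Without the cutoff, the components along and orthogonal to $\theta_m$ separate. So for $\|x\|\le2$,

$$\Phi(x)=\varphi(\langle\theta_m,x\rangle)+\tfrac{1+k}2\|x_\perp\|^2,$$

where $x_\perp$ is the part of $x$ orthogonal to $\theta_m$. Here $\varphi$ is $(1+2k)$-smooth and $|\varphi'(0)|=1$.

If $\|x\|\ge2$, strong convexity gives $\|\nabla\Phi(x)\|\ge1$. If $\|x\|<2$ and $|\langle\theta_m,x\rangle|\le\delta\|x\|$, then $\|\nabla\Phi(x)\|\ge1-2\delta(1+2k)\ge3/4$. ∎

### A.4 Proof of Lemma 4

(a) The Jacobian of $G_i$, averaged along a segment, has the form
$$\mathsf J=\begin{pmatrix}X&Z\\-Z^\top&Y\end{pmatrix},\qquad I\preceq X\preceq3I,\quad I\preceq Y\preceq\kappa I,\quad\|Z\|\le\sqrt\kappa.$$
Thus $\langle\mathsf J(u,v),(u,v)\rangle=u^\top Xu+v^\top Yv\ge\|(u,v)\|^2$. Moreover,
$$\|\mathsf J(u,v)\|^2\le(6+2\kappa)\,u^\top Xu+4\kappa\,v^\top Yv\le9\kappa\,(u^\top Xu+v^\top Yv).$$

(b) Let $h=f_i-f$ and $u(\cdot)=h(\cdot,y)-h(\cdot,y')$. The function $u$ is 4-smooth, and $|u|\le s\|y-y'\|$ everywhere. Hence
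$$\|\nabla u\|^2\le8(u-\inf u)\le16s\|y-y'\|,$$
so $\|\nabla u\|\le2s+2\|y-y'\|$. Changing $x$ to $x'$ changes $\nabla_xh$ by at most $2\|x-x'\|$. The dual part of $H_i$ changes by at most $2s$. The sum is at most $2\sqrt2\|z-z'\|+4s$.

(c) Let $z=z^*(o)$, $z'=z^*(o')$ and $r=\|o-o'\|$. With center $o$, we have $\|G(z)-G(z')\|=2r$, so $\|z-z'\|\le2r$. Subtracting the mean does not increase the norm of a tuple. Hence (a) gives
$$\|H(z)-H(z')\|^2\le\bar\beta^2\langle G(z)-G(z'),z-z'\rangle\le4\bar\beta^2r^2.$$
By the triangle inequality, $V_{\bar\beta}^{1/2}$ changes by at most $\sqrt8\,\bar\beta r$.

(d) Strong concavity and then strong convexity give
$$P(x)\ge g(x,y^*)+\tfrac12\|y-y^*\|^2\ge g(z^*)+\tfrac12\|x-x^*\|^2+\tfrac12\|y-y^*\|^2.\qquad∎$$

### A.5 Proof of Lemma 5

A Step satisfies $G_i(z_i)=\lambda_i^++\beta(w-w^+)$ and $z_i=w^++(\lambda_i-\lambda_i^+)/\beta$. Take any point $u$ and any tuple $\nu$ with zero sum. Substituting these identities, the mixed terms average to zero, and we obtain

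$$\frac{2\beta}n\sum_i\langle G_i(z_i)-\nu_i,z_i-u\rangle\le\beta^2\big(\|w-u\|^2-\|w^+-u\|^2\big)+\|\lambda-\nu\|^2-\|\lambda^+-\nu\|^2.\tag{8}$$

Choose $(u,\nu)=(z^*,\lambda^*)$, and bound the left side by the average of the two estimates in Lemma 4(a). The mean of $z_i-z^*$ is $w^+-z^*$. The centered part of $G_i(z_i)-\lambda_i^*$ is $\lambda_i^+-\lambda_i^*$. Therefore

$$(\beta^2+\beta)\|w^+-z^*\|^2+(1+\beta/\bar\beta^2)\|\lambda^+-\lambda^*\|^2\le V_\beta.\tag{9}$$

For $\beta\ge1$ we have $(\beta+\frac13)^2\le\beta^2+\beta$. So the potential does not increase during Ramp, even as the penalty grows. By Lemma 4(b), it starts at no more than $r^2+(3r+4s)^2\le16(r+s)^2$.

For $\beta=\bar\beta$, inequality (9) divides the potential by at least $1+1/\bar\beta\ge e^{1/(2\bar\beta)}$ per Step. This proves the claim for Contract. ∎

### A.6 Proof of Lemma 6

Let $\hat y$ maximize $g(\hat x,\cdot)$. Put $\mathcal E=P(\hat x)-\min P$ and $r=\|(\hat x,\hat y)-z^*\|$. By Lemma 4(d), $r^2\le2\mathcal E$. Sum (8) over the $\lceil12\beta\rceil$ Steps with

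$$u=(x^*,\hat y),\qquad\nu_i=\big(H_i^x(\hat x,\hat y),\,H_i^y(z^*)\big).$$

Let $(\bar x_i,\bar y_i)$ be the time average of $z_i=(x_i,y_i)$. Convexity and concavity give $\langle G_i(z_i),z_i-u\rangle\ge g_i(x_i,\hat y)-g_i(x^*,y_i)$. By Jensen's inequality,

$$\frac1n\sum_i\Big[g_i(\bar x_i,\hat y)-\langle\nu_i^x,\bar x_i\rangle-g_i(x^*,\bar y_i)-\langle\nu_i^y,\bar y_i\rangle\Big]\le\frac{\beta^2\|w-u\|^2+\|\lambda-\nu\|^2}{24\beta^2},$$

where $(w,\lambda)$ is the starting state.

Bound $g_i(\cdot,\hat y)$ below by its tangent at $\hat x$, and $-g_i(x^*,\cdot)$ by its tangent at $y^*$. The $\bar x_i$ average to $\hat x$, and the $\nu_i$ sum to zero, so the linear terms cancel. The left side is thus at least $g(\hat x,\hat y)-g(z^*)=\mathcal E$. It follows that

$$12\beta^2\mathcal E\le V_\beta+\beta^2r^2+\|\nu-\lambda^*\|^2.$$

By Lemma 4(b) and $\beta\ge3$, we have $\|\nu-\lambda^*\|^2\le2\beta^2r^2+32s^2$. Only the primal parts of $\nu$ and $\lambda^*$ differ, so (2) also gives $\|\nu-\lambda^*\|^2\le2\kappa r^2$. This second bound removes the term $32s^2$ when $\beta=\bar\beta$.

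Using $r^2\le2\mathcal E$, we get $\mathcal E\le(V_\beta+32s^2)/(6\beta^2)$. By Proposition 1, $P$ is $4\kappa$-smooth, so $\|\nabla P(\hat x)\|^2\le8\kappa\mathcal E$. ∎

## B Toolbox Lemmas

**Proposition 1.** *Let $f$ be $C^2$ and strongly concave in $y$. At the maximizer $y(x)$,*
$$\nabla\Phi=\nabla_xf,\qquad y'(x)=(-\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f,\qquad\nabla^2\Phi=\nabla^2_{xx}f+\nabla^2_{xy}f\,y'(x).$$
*In particular, $\Phi$ is $(1+\kappa)$-smooth under (2).*

This is the implicit function theorem applied to $\nabla_yf=0$.

**Proposition 2** (cf. [CFM94]). *Suppose a symmetric doubly stochastic matrix $\mathbf W$, supported on the edges and the diagonal, has norm at most $\sqrt{1-p}$ on $\mathbf 1^\perp$, where $0<p<1$. Then $D\le1+\log(2n)/\sqrt p$.*

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and let $\rho=\sqrt{1-p}$. Every entry of $\mathsf T_j(\mathbf W/\rho)/\mathsf T_j(1/\rho)$ is within $1/\mathsf T_j(1/\rho)\le2e^{-j\sqrt p}$ of $1/n$. All entries are therefore positive once $j>\log(2n)/\sqrt p$, which forces $D\le j$. ∎

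**Lemma 8.** *For any prescribed success probability below one, Algorithm 1 can be run with a dimension-independent number $K$ of stochastic gradient queries per phase. It keeps the same round bound and achieves $\|\nabla\Phi(\hat x)\|\le1$.*

*Proof.* Call a quantity *bounded* if it has a bound that depends only on $n,\kappa,a,s,S$ and the normalized noise level $\tilde\sigma$.

Each local task either evaluates a gradient or solves $F(z)=0$, where $F$ is 1-strongly monotone with a bounded Lipschitz constant $\ell$. Gradients can be estimated by averaging samples. For an equation with solution $z^\circ$, a stochastic descent-ascent step of size $\gamma\le\ell^{-2}$ satisfies
$$\mathbb E\|z^+-z^\circ\|^2\le(1-\gamma)\|z-z^\circ\|^2+\gamma^2\tilde\sigma^2.$$
So, from a bounded initial distance, any accuracy and confidence can be reached with a dimension-independent number of queries.

The gradients at the origin are bounded:
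$$\|\nabla_yf_i(0,0)\|\le2s,\qquad\|\nabla_xf_i(0,0)\|\le a+\sqrt\kappa s+\sqrt{2(1+\kappa)S}.$$
While the search maintains accuracy $\eta$, the number of iterations and the values $d_k$ are bounded. Given $d_k$, each search iteration is a composition of boundedly many maps with bounded Lipschitz constants. The same holds for the refinement. Hence all iterates are bounded. Moreover, sufficiently accurate local tasks put each result arbitrarily close to the exact result on the same input. The identity $\sum_i\lambda_i=0$ is preserved exactly, because averaging is exact.

Choose the local tolerance so that each search iteration loses at most $\eta/2$ in accuracy, and the refined output moves by at most $1/(2+2\kappa)$. The search then maintains accuracy $\eta$, which is all that the proof of Theorem 1 requires. By Proposition 1, the final gradient norm is at most 1. A union bound over the local tasks gives the required probability. If a task fails, the algorithm stops at the stated round budget. ∎
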